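# Lower Bounds for Total Completion Time of Moldable and Dedicated Jobs under an Energy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the total completion time of multiprocessor jobs can be minimized on speed scalable processors with a bounded supply of energy. The power at speed $s$ is $s^\alpha$, where $\alpha>1$ is any fixed rational number. We settle the complexity of two problems left open by Kononov and Kovalenko: moldable jobs with identical works on an arbitrary number of processors, and non-preemptive jobs on two dedicated processors. Both are strongly NP-hard, and neither has a fully polynomial time approximation scheme unless P = NP. For unit-work two-processor jobs on an arbitrary number of dedicated processors, we show that some constant ratio greater than one is NP-hard to achieve. This holds on a class of instances that is polynomially solvable when the speed is fixed.

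**Keywords:** Multiprocessor job · Speed scaling · Scheduling · NP-hardness · Inapproximability

## 1 Introduction

A set $\mathcal J=\{1,\dots,n\}$ of jobs, all available at time zero, has to be executed on $m$ processors. Job $j$ has work $V_j$, which is shared equally by the processors executing it. The work per processor is denoted by $W_j$. There are three types of jobs [5].

- A *rigid* job occupies any $size_j$ processors.
- A *moldable* job occupies a number of processors that is chosen by the scheduler and does not exceed $\delta_j$.
- A *single mode* job occupies a prescribed set $fix_j$ of dedicated processors.

Preemption is forbidden unless we say otherwise.

A processor may run at any speed $s\ge0$, and it then draws power $s^\alpha$. Processors executing the same job have a common speed. Throughout the paper $\alpha>1$ is a fixed rational number and
$$\beta=1-1/\alpha .$$
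We look for a schedule that minimizes the sum $\sum C_j$ of completion times and spends at most $E$ units of energy. The optimal value is denoted by $OPT$. The schedules that we construct use one speed per job, while our lower bounds also allow the speed to change during a job. So the results hold under either convention.

As in [9], the three problems are written $P|size_j,energy|\sum C_j$, $P|any,\delta_j,energy|\sum C_j$ and $P|fix_j,energy|\sum C_j$. Constant factor approximation algorithms are known for special cases of each. We ask whether these can be replaced by exact algorithms, by fully polynomial time approximation schemes (FPTAS), or by polynomial time approximation schemes (PTAS).

## 2 Previous Research

Pruhs et al. [14] studied total flow time under an energy budget on one processor, and Albers and Fujiwara [1] studied the sum of flow time and energy. When every job needs a single processor and there are no release dates, the budget problem on identical processors is solved by the method of Shabtay and Kaspi [15].

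Kononov and Kovalenko [9] considered multiprocessor jobs. They gave reductions from 3-PARTITION for rigid jobs, and from edge coloring of cubic graphs for dedicated two-processor jobs. They also obtained three approximation guarantees:

- $2$ for rigid jobs with equal $W_j$ and $size_j\le m/2$;
- $2$ for moldable jobs with equal $V_j$;
- $2^{(2\alpha-1)/(\alpha-1)}$ for two dedicated processors.

They left open the complexity of the last two problems, and asked about the approximability of two-processor jobs when $m$ is arbitrary. This line of work continues in the journal paper [10] and in [16], which proves NP-hardness for a problem with parallel jobs. We know these two papers from their abstracts, which announce none of the new statements below.

With fixed speeds, the non-preemptive problem on two dedicated processors is NP-hard [8], even in the strong sense [3]. Scheduling unit-time two-processor jobs is the minimum sum edge coloring problem, which Marx [11] showed to be APX-hard on bipartite graphs. Such results do not carry over directly to our model, because a mismatch between job lengths can be removed by changing the speeds. In addition, optimal values are irrational in general, so the usual argument that strong NP-hardness excludes an FPTAS is not available.

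**Our results.** We prove the following statements. Those about approximation schemes assume P ≠ NP.

- Problem $P|any,V_j=V,\delta_j,energy|\sum C_j$ is strongly NP-hard and has no FPTAS, even if all $\delta_j$ are arbitrarily close to $m/3$ in relative terms (Theorem 2).
- The non-preemptive problem $P2|fix_j,energy|\sum C_j$ is strongly NP-hard and has no FPTAS (Theorem 4).
- Problem $P|fix_j,|fix_j|=2,W_j=1,energy|\sum C_j$ has no PTAS, even on a class of bipartite graphs of maximum degree four where the fixed-speed problem is polynomially solvable (Theorem 3). On this class the hardness is caused by speed scaling itself.

On the way we strengthen the hardness result of [9] for rigid jobs, so that it excludes an FPTAS and covers preemption (Theorem 1). Thus none of the three algorithms listed above can be improved to an FPTAS.

## 3 Lagrangian Form of the Problem

It is convenient to move the energy into the objective, as in [1]. Let $F$ be the total completion time of a schedule and $\mathcal E$ its energy. For $\lambda>0$ put
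$$\Phi=\beta F+\frac{\lambda}{\alpha}\,\mathcal E ,$$
and let $\Phi^*$ be the infimum of $\Phi$ over all schedules, with the budget ignored. Recall that
$$\beta a+\frac b\alpha\ \ge\ a^\beta b^{1/\alpha}\qquad(a,b\ge0),\tag{1}$$
with equality for $a=b$.

**Lemma 1.** *We have $\Phi^*=OPT^{\,\beta}(\lambda E)^{1/\alpha}$.*

**Proof.** Stretching time by a factor $\tau$ multiplies $F$ by $\tau$ and $\mathcal E$ by $\tau^{1-\alpha}$. It therefore preserves the product $F^\beta(\lambda\mathcal E)^{1/\alpha}$. We can choose $\tau$ so that $\mathcal E=E$, hence the infimum of the product is $OPT^{\,\beta}(\lambda E)^{1/\alpha}$. By (1), $\Phi$ is at least this product, and equality holds if $\tau$ is chosen so that $F=\lambda\mathcal E$. ∎

All our reductions use $E=1$ and polynomially bounded integer data. Each provides explicit numbers $\Phi_1$ and $\gamma>0$ such that
$$\Phi^*\le\Phi_1\ \text{ if the answer is positive},\qquad \Phi^*\ge(1+\gamma)\Phi_1\ \text{ if it is negative}.\tag{2}$$
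The numbers $\lambda^{\pm1}$, $\Phi_1^{\pm1}$ and $1/\gamma$ will be polynomially bounded.

Put $T_1=(\Phi_1\lambda^{-1/\alpha})^{1/\beta}$. By Lemma 1, the two cases give $OPT\le T_1$ and $OPT\ge(1+\gamma)T_1$. In polynomial time we can find a threshold strictly between $(1+\gamma/2)T_1$ and $(1+\gamma)T_1$, with polynomially bounded numerator and denominator. So (2) proves strong NP-hardness, and it shows that ratio $1+\gamma/2$ is NP-hard to achieve. Unless P = NP, this excludes an FPTAS, and for constant $\gamma$ it excludes a PTAS.

For $l\ge1$ and $x>0$ define
$$\varphi_l(x)=\beta lx+\frac1\alpha x^{1-\alpha},\qquad \rho_l=l^{-1/\alpha}.$$
This is the cost of a unit job of duration $x$ that contributes to $l$ completion times. The function $\varphi_l$ is convex and takes its minimum $l^\beta$ at $\rho_l\le1$. On $(0,2]$ we have $\varphi_l''\ge(\alpha-1)2^{-\alpha-1}$. Hence, with $c_0=(\alpha-1)2^{-\alpha-2}$,
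$$\varphi_l(x)\ \ge\ l^\beta+c_0\min\{1,(x-\rho_l)^2\}.\tag{3}$$

Three of the reductions start from 3-PARTITION. Its input consists of positive integers $a_1,\dots,a_{3q}<B$ with sum $qB$, where $q\ge2$. The question is whether they can be split into $q$ triples, each of sum $B$. The problem is NP-complete for unary input [7].

## 4 Rigid Jobs

We first describe the nearly optimal schedules for jobs that occupy about a third of the processors each. Then we apply the description to rigid jobs. It will be used again for moldable jobs in Section 5.

Encoding the weights by numbers of processors, and comparing with an optimal schedule of single-processor jobs, are ideas of [9]. Here the weights enter only as a small perturbation.

### 4.1 Nearly Optimal Schedules

Take an instance of 3-PARTITION and a large integer $D$. Put $n=3q$ and
$$m=3D,\qquad b_j=3a_j-B,\qquad \delta_j=D+b_j,\qquad \varepsilon=\lambda=1/D .$$
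Then $|b_j|\le2B$ and $\sum_j b_j=0$. A triple has weight $B$ exactly when its numbers $b_j$ sum to zero. The work $V_j$ will be either $\delta_j$ or $D$, and we write $v_j=V_j/D$.

The symbol $O^*(h)$ stands for a quantity of absolute value at most $(qB)^ch$ for all $D\ge(qB)^c$, where $c$ depends only on $\alpha$. In the end $D$ is set to a sufficiently large fixed power of $qB$.

In this subsection schedules may be *malleable*: job $j$ may be preempted and may use any number $Dy_j(t)\le\delta_j$ of processors at time $t$. Let $x_j=\int y_j(t)\,dt$. By convexity, job $j$ consumes energy at least $V_j^\alpha(Dx_j)^{1-\alpha}$. So
$$\Phi\ \ge\ \beta\sum_jC_j+\frac1\alpha\sum_jv_j^\alpha x_j^{1-\alpha},\tag{4}$$
with equality if every job runs at a constant speed.

Given a schedule, number the jobs so that $C_1\le\dots\le C_{3q}$, and put $C_{-1}=C_0=t_0=0$. For $k=1,\dots,q$ define
$$A_k=\{3k-2,\,3k-1,\,3k\},\qquad p_k=\rho_{q-k+1},\qquad t_k=p_1+\dots+p_k .$$
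Let $\Phi_0=3\sum_{l=1}^ql^\beta$. Note that $1/q\le p_k\le1$ and $3\le\Phi_0\le3q^2$.

We adapt the classical capacity bound for preemptive schedules [13, Chap. 5]. Let $X_j=x_1+\dots+x_j$, and let $n_j(t)$ be the number of jobs $i\le j$ with $C_i>t$. Put
$$\sigma_j=C_{j-2}+C_{j-1}+C_j-X_j=\int_0^\infty\Big(\min\{3,n_j(t)\}-\sum_{i\le j}y_i(t)\Big)dt.\tag{5}$$
The integrand is nonnegative before $C_{j-2}$ and zero after $C_j$. In between it is at least $-4B\varepsilon$, because $n_j(t)\le2$ and $y_i(t)\le1+2B\varepsilon$. Therefore
$$\sigma_j\ \ge\ -4B\varepsilon\,(C_j-C_{j-2}).\tag{6}$$
Since $\sum_jC_j=\sum_k(\sigma_{3k}+X_{3k})$, we also have the identity
$$\beta\sum_jC_j+\frac1\alpha\sum_jx_j^{1-\alpha}
=\Phi_0+\beta\sum_{k=1}^q\sigma_{3k}+\sum_{k=1}^q\sum_{j\in A_k}\Big(\varphi_{q-k+1}(x_j)-(q-k+1)^\beta\Big).\tag{7}$$

**Lemma 2.** *If a malleable schedule has $\Phi\le\Phi_0+\varepsilon$, then for all $k$ and all $j\in A_k$,*
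$$x_j=p_k+O^*(\sqrt\varepsilon),\qquad C_j=t_k+O^*(\sqrt\varepsilon).$$

**Proof.** Both sums in (4) are $O^*(1)$. So (6) gives $\sigma_j\ge-O^*(\varepsilon)$ for all $j$. Moreover $v_j^\alpha=1+O^*(\varepsilon)$, so the left side of (7) is at most $\Phi_0+O^*(\varepsilon)$.

The terms of the double sum in (7) are nonnegative. It follows that each of these terms, and each $\sigma_{3k}$, is $O^*(\varepsilon)$. Now (3) gives the claim about $x_j$, and consequently
$$\sum_{j\in A_k}C_j=X_{3k}+\sigma_{3k}=3t_k+O^*(\sqrt\varepsilon).\tag{8}$$

By (5), $C_1=x_1+\sigma_1\ge p_1-O^*(\sqrt\varepsilon)$. For $1\le k<q$,
$$C_{3k+1}-C_{3k-2}=x_{3k+1}+\sigma_{3k+1}-\sigma_{3k}\ \ge\ p_{k+1}-O^*(\sqrt\varepsilon).$$
Adding at most $q$ of these inequalities, we get $C_{3k-2}\ge t_k-O^*(\sqrt\varepsilon)$. Since $C_{3k-2}$ is the smallest summand in (8), all three summands equal $t_k+O^*(\sqrt\varepsilon)$. ∎

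### 4.2 Hardness of Approximation

**Theorem 1.** *Unless P = NP, problem $P|size_j\le\frac m2,W_j=1,energy|\sum C_j$ has no FPTAS. This holds with or without preemption.*

**Proof.** Put $size_j=V_j=\delta_j$. For $D\ge4B$ we have $size_j\le m/2$.

Suppose that the answer to 3-PARTITION is positive. Execute the $k$-th triple of a solution in the interval $(t_{k-1},t_k]$. It occupies exactly $m$ processors and consumes energy $3Dp_k^{1-\alpha}$. This schedule has $\Phi=\Phi_0$.

Suppose that the answer is negative and that some schedule has $\Phi\le\Phi_0+\varepsilon$. Then $\sum_{j\in A_k}b_j>0$ for some $k$, so the three jobs of $A_k$ never run simultaneously. Hence
$$X_{3k}\le3C_{3k-3}+2(1+2B\varepsilon)(C_{3k}-C_{3k-3}).$$
By Lemma 2 this gives $3t_k\le3t_{k-1}+2p_k+O^*(\sqrt\varepsilon)$, that is, $p_k=O^*(\sqrt\varepsilon)$. For large $D$ this contradicts $p_k\ge1/q$.

So (2) holds with $\Phi_1=\Phi_0$ and $\gamma=\varepsilon/(3q^2)$. ∎

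## 5 Moldable Jobs

A triple of moldable jobs that is too wide can be made narrower, so the last argument no longer works. We look instead at a triple that is too narrow. Its loss has order $\varepsilon$, while the loss from synchronizing a triple of the right width has order $\varepsilon^2$.

**Theorem 2.** *Problem $P|any,V_j=V,\delta_j,energy|\sum C_j$ is NP-hard in the strong sense, and it has no FPTAS unless P = NP. For every fixed $\eta>0$, this holds for instances with $|\delta_j/m-1/3|\le\eta$ for all $j$. It also holds if malleable schedules are allowed.*

**Proof.** Use the construction of Subsection 4.1 with $V_j=D$, so that $v_j=1$. The condition on $\delta_j/m$ is satisfied once $D\ge B/\eta$.

Suppose that the answer to 3-PARTITION is positive. Execute each job $j$ of the $k$-th triple of a solution on $\delta_j$ processors, at constant speed, during the whole interval $(t_{k-1},t_k]$. This is a non-preemptive moldable schedule with $x_j=(1+\varepsilon b_j)p_k$. The numbers $b_j$ of a triple sum to zero, so Taylor's formula gives
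$$\sum_{j\in A_k}(1+\varepsilon b_j)^{1-\alpha}=3+O^*(\varepsilon^2).$$
Equality holds in (4). Therefore, for large $D$,
$$\Phi^*\ \le\ \Phi_0+O^*(\varepsilon^2)\ \le\ \Phi_0+\frac{\beta\varepsilon}{q}.\tag{9}$$

Suppose that the answer is negative, and consider a malleable schedule with $\Phi\le\Phi_0+\varepsilon$. Lemma 2 gives $C_{3k}-C_{3k-2}=O^*(\sqrt\varepsilon)$. So (6) yields
$$\sigma_{3k}\ge-O^*(\varepsilon^{3/2})\qquad\text{for all }k.$$

Some triple $A_h$ has weight less than $B$, and thus $\sum_{j\in A_h}b_j\le-3$. During $[C_{3h-3},C_{3h-2})$ the unfinished jobs among $1,\dots,3h$ are exactly those of $A_h$. They can use at most $3D-3$ processors in total. On this interval the integrand in (5) for $j=3h$ is therefore at least $3\varepsilon$. Estimating the rest of the integral as in (6) and using Lemma 2, we obtain
$$\sigma_{3h}\ \ge\ 3\varepsilon\,(C_{3h-2}-C_{3h-3})-O^*(\varepsilon^{3/2})\ \ge\ \frac{3\varepsilon}q-O^*(\varepsilon^{3/2}).$$
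Now (4) and (7) give, for large $D$,
$$\Phi\ \ge\ \Phi_0+\beta\sum_k\sigma_{3k}\ \ge\ \Phi_0+\frac{2\beta\varepsilon}q.\tag{10}$$
Since $2\beta\le q$, schedules with $\Phi>\Phi_0+\varepsilon$ satisfy the same final bound.

Inequalities (9) and (10) establish (2) with $\Phi_1=\Phi_0+\beta\varepsilon/q$ and $\gamma=\beta\varepsilon/(4q^3)$. ∎

If $n=3q$ and all $\delta_j$ are exactly $m/3$, then $\sigma_j\ge0$, and (7) shows that the schedule by triples is optimal. So an arbitrarily small relative perturbation of an explicitly solvable case is already hard.

## 6 Single Mode Multiprocessor Jobs

We begin with two-processor jobs on an arbitrary number of processors. After that we turn to systems with two processors.

### 6.1 Hardness of Approximation

An instance with $|fix_j|=2$ and $W_j=1$ is a graph whose vertices are the processors and whose edges are the jobs. Let $\mathcal G$ be the class of simple bipartite graphs in which every vertex on one side has degree 3 or 4, and every vertex on the other side has degree at most 3. We call the former vertices *centers* and the latter *connectors*. A center of degree $r$ is an *$r$-center*.

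**Theorem 3.** *There is a constant $\gamma'>0$, depending only on $\alpha$, such that $P|fix_j,|fix_j|=2,W_j=1,energy|\sum C_j$ is NP-hard to approximate within $1+\gamma'$ on graphs from $\mathcal G$. If all speeds are fixed to one, then $\sum C_j$ can be minimized on $\mathcal G$ in polynomial time. Both statements hold with or without preemption.*

**Proof.** Each job uses exactly one center, so the objective can be counted center by center. This way of counting is standard for sum edge coloring of bipartite graphs, see [11].

*Fixed speeds.* This part is the known argument for sequential colorings [2]. The jobs of an $r$-center contribute at least $1+\dots+r$. By Hall's theorem, some matching covers all 4-centers and no other center. Execute it in $(3,4]$. The remaining graph has maximum degree 3, so by König's theorem it splits into three matchings. Execute these in $(0,3]$. Every center attains its lower bound.

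*Slots and labels.* With speed scaling, the best durations for the jobs of an $r$-center are $\rho_r,\dots,\rho_1$, in this order. Call the consecutive intervals of these lengths, starting at time zero, its *slots*. In time order, label the slots of a 4-center by $-3,-1,1,3$ and those of a 3-center by $-2,0,2$.

Since $\rho_4<\rho_3<\rho_2<\rho_1$, the endpoints of the two kinds of slots alternate:
$$\rho_4<\rho_3<\rho_4+\rho_3<\rho_3+\rho_2<\rho_4+\rho_3+\rho_2<\rho_3+\rho_2+\rho_1<\rho_4+\rho_3+\rho_2+\rho_1 .$$
So two slots overlap exactly when their labels differ by at most one. Let $\mu>0$ be the smallest length of such an overlap.

A *labeling* assigns the labels of each center bijectively to its edges. It is *proper* if any two labels at a connector differ by at least two. In particular, a label $\pm2$ and an odd label may share a connector exactly when their signs are opposite.

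*Gadgets.* A *terminal* is an edge whose connector has not yet been specified. To *join* terminals is to give them a common new connector.

A *switch* has two 3-centers $c,c'$, a 4-center $d$, two connectors $y,y'$, and all six edges between these centers and connectors. The other two edges of $d$ end in connectors of degree one. The third edges of $c$ and $c'$ are the terminals. We claim that proper labelings give the terminals exactly the pairs $(2,-2)$ and $(-2,2)$.

Indeed, no odd label can share a connector with both $2$ and $-2$. So each of $y,y'$ sees a zero. After renaming the connectors, $cy$ and $c'y'$ have label $0$. Let $c'y$ have label $2s$ and $cy'$ have label $2s'$, where $s,s'\in\{-1,1\}$. Then $dy$ and $dy'$ must have labels $-3s$ and $-3s'$. These are distinct, so $s'=-s$. The terminals receive $2s$ and $-2s$, and both values of $s$ give proper labelings.

An *inverter* consists of a switch and one more 4-center. Two edges of this center are joined to the two terminals of the switch, one to each, and so have opposite signs. The other two edges are the terminals of the inverter. Their possible labels are exactly the pairs of odd labels of opposite signs.

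A *fork* consists of a switch and two inverters, with one terminal of each joined in a single connector. The free terminal of the switch is the *input*, and the free terminals of the inverters are the *outputs*. If the input has label $2s$, then the common connector sees $-2s$, $s$ and $3s$. Hence both outputs have the sign of $-s$. For either $s$, there is a proper labeling with both outputs equal to $-3s$.

*The source problem.* A not-all-equal (NAE) clause is a triple of literals, possibly with repetitions. It is satisfied if it contains a true and a false literal. We use the following standard fact. There are constants $\Delta$ and $\gamma_0>0$ such that, given $M$ NAE clauses with at most $\Delta$ occurrences of each variable, it is NP-hard to distinguish two cases: all clauses can be satisfied, or every assignment violates at least $\gamma_0M$ of them.

For completeness we derive it by the expander method of [12]. For 3-CNF formulas with five occurrences of each variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses [6]. Replace the $i$-th clause $a\vee b\vee c$ by the NAE clauses $(a,b,w_i)$ and $(\bar w_i,c,z_i)$, with new variables $w_i,z_i$. On the clause indices take a bounded-degree multigraph in which every set $S$ of at most half of the vertices has at least $|S|$ outgoing edges. Such multigraphs are constructible in polynomial time, see [4]. For each edge $ii'$ add the clause $(z_i,z_i,\bar z_{i'})$, which expresses $z_i=z_{i'}$.

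A satisfying assignment of the formula extends to the NAE clauses with all $z_i$ false. Conversely, let an assignment violate $h$ NAE clauses. After complementing it if necessary, at most half of the $z_i$ are true. By expansion, at most $h$ are true. So at most $2h$ original clauses are false, and the fact follows.

*The reduction.* For each variable build two chains of $\Delta$ forks. Within a chain, join the first output of each fork to the input of the next one. Join the initial inputs of the two chains to each other. The second outputs of the forks are called *ports*. One chain provides the ports of the variable, and the other provides those of its negation.

In a proper labeling of this gadget, all ports of one chain have the same sign, and the ports of the other chain have the opposite sign. Both choices can be realized with all ports labeled $\pm3$. We regard a literal as true if its ports are positive.

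For each clause create a 3-center, and join each of its edges to an unused port of the corresponding literal. End all remaining terminals in connectors of degree one. The graph belongs to $\mathcal G$ and has $O(M)$ centers.

At a clause center, the edge labeled $2$ needs a negative port and the edge labeled $-2$ needs a positive port. So a proper labeling satisfies the clause. Conversely, a satisfying assignment gives a proper labeling, because the label $0$ may share a connector with both $3$ and $-3$.

*The gap.* Put $\lambda=1/2$, $H_r=\sum_{l=1}^rl^\beta$, and $\Phi_1=\sum_uH_{\deg u}$, where $u$ ranges over the centers. If all clauses can be satisfied, take a proper labeling and execute each job in its slot. This gives $\Phi=\Phi_1$.

Now suppose that every assignment violates at least $\gamma_0M$ clauses, and take any schedule, possibly preemptive. At an $r$-center $u$, number the jobs in order of completion and give the $i$-th job the label of the $i$-th slot. Let $p_i$ be its total duration, and put $\sigma_i=C_i-(p_1+\dots+p_i)\ge0$ and $\sigma_0=C_0=0$. These jobs contribute to $\Phi$ at least
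$$\Phi_u=\sum_{i=1}^r\Big(\beta C_i+\frac1\alpha p_i^{1-\alpha}\Big)=\beta\sum_{i=1}^r\sigma_i+\sum_{i=1}^r\varphi_{r-i+1}(p_i)\ \ge\ H_r .$$

Call $u$ *good* if $\Phi_u\le H_r+\kappa$, where $0<\kappa<c_0$ is a constant chosen below. By (3), a good center has $\sigma_i\le\kappa/\beta$ and $|p_i-\rho_{r-i+1}|\le\sqrt{\kappa/c_0}$. So $C_{i-1}$ and $C_i$ lie within $O(\sqrt\kappa)$ of the endpoints of the $i$-th slot. Job $i$ runs for at most $\sigma_{i-1}$ time units before $C_{i-1}$. Hence it runs during all but $O(\sqrt\kappa)$ time units of its slot. Choose $\kappa$, depending only on $\alpha$, so that this exceptional time is less than $\mu/2$.

Two jobs of good centers with overlapping slots must then run simultaneously at some time, so they cannot share a connector. In other words, the labeling is proper on the edges of the good centers.

Read off the value of each variable whose gadget has only good centers, and set the other variables arbitrarily. A clause can be violated only if its own center, or a center in the gadget of one of its variables, is not good. One such center affects at most $\Delta$ clauses. So at least $\gamma_0M/\Delta$ centers are not good, and
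$$\Phi\ \ge\ \Phi_1+\kappa\gamma_0M/\Delta .$$
Since $\Phi_1=O(M)$, we have (2) with a constant $\gamma$. ∎

The mixture of the two degrees is essential. If all centers of a graph from $\mathcal G$ have the same degree, then König's theorem gives a proper labeling, and hence an optimal schedule with speed scaling.

### 6.2 Two-processor Instances

As in the fixed-speed reductions of [3,8], we use two-processor jobs to cut the schedule into blocks. To control the speeds we add many long jobs, which have to wait for all the others. They force the two processors to do equal work in every block. The fixed-speed objective then appears as the next term in the expansion of $\Phi$.

**Theorem 4.** *The non-preemptive problem $P2|fix_j,energy|\sum C_j$ is NP-hard in the strong sense, and it has no FPTAS unless P = NP.*

**Proof.** Take an instance of 3-PARTITION. Add $qB+1$ to every weight and three times this number to $B$, keeping the notation $a_j,B$ for the new values. The answer is unchanged. Now any set of weights with sum $rB$, for an integer $0\le r\le q$, has exactly $3r$ elements.

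*The instance.* Put
$$U=qB+1,\qquad L_k=(q^2+k)U+B,\qquad \Lambda=\sum_{k=1}^qL_k,\qquad K=5q\Lambda+2 .$$
For $k=1,\dots,q-1$ put $w_k=\lfloor L_k/5\rfloor+1$, so that $L_k<5w_k<L_{k+1}$. The *main* jobs are the following:

- on processor 1, an *item* of work $a_j$ for each $j$, and a *marker* of work $(q^2+k)U$ for each $k=1,\dots,q$;
- on processor 2, a *frame* of work $L_k$ for each $k=1,\dots,q$;
- on both processors, $K$ *separators of type $k$* with $W_j=w_k$, for each $k=1,\dots,q-1$.

There are $n_0=5q+K(q-1)$ main jobs, and they put work $Z=\Lambda+K\sum_kw_k$ on each processor. Let $Q_0$ be the minimum total completion time of the separators alone at unit speed. It is attained by ordering them by type. Define
$$g_k=5qw_k+\sum_{i=1}^k(L_i-5w_k),\qquad Q=Q_0+K\sum_{k=1}^{q-1}g_k+5q\Lambda .$$

We use the norm $\|(x,y)\|=\big((|x|^\alpha+|y|^\alpha)/2\big)^{1/\alpha}$, which is at least $(x+y)/2$. The function $\big(\|(1+\xi,1-\xi)\|-1\big)/\xi^2$ is continuous and positive on $(0,1]$, and it tends to $(\alpha-1)/2$ as $\xi\to0$. So it is bounded below by a rational constant $c_1>0$. Substituting $\xi=|x-y|/(x+y)$, we get
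$$\|(x,y)\|\ \ge\ \frac{x+y}2+\frac{c_1}{4\Lambda}\qquad\text{for distinct integers }x,y\in[0,\Lambda].\tag{11}$$

Finally, add $N$ *tail* jobs that use both processors and have $W_j=w$, where
$$w=Z+2(Q+1),\qquad N=(Q+1)\max\{n_0,\lceil4\Lambda/c_1\rceil\}.$$
The number of jobs and all works are polynomially bounded. Put $\lambda=1/2$ and
$$\Psi=w\sum_{i=1}^Ni^\beta,\qquad \Phi_1=\Psi+ZN^\beta+\beta QN^{\beta-1}.$$
We show that $\Phi^*\le\Phi_1$ if the answer is positive, and $\Phi^*\ge\Phi_1+\beta N^{\beta-1}$ otherwise. This gives (2) with polynomially bounded $1/\gamma$.

*Positive answer.* For $k=1,\dots,q$, execute frame $k$ in parallel with marker $k$ and the $k$-th triple of a solution. If $k<q$, follow them by the separators of type $k$.

At unit speed there is no idle time, and the length is $Z$. The completion times of the separators sum to $Q_0+K\sum_k\sum_{i\le k}L_i$. Those of the single-processor jobs sum to at most $5q\Lambda+K\sum_k5(q-k)w_k$. The total is at most $Q$.

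Run this schedule at speed $N^{1/\alpha}$. Then execute the tail jobs, the $i$-th from the end at speed $i^{1/\alpha}$. The period of the main jobs contributes to $\Phi$ at most
$$\beta(NZ+Q)N^{-1/\alpha}+\frac1\alpha ZN^\beta=ZN^\beta+\beta QN^{\beta-1}.$$
The period of the tail jobs contributes $\Psi$. Hence $\Phi^*\le\Phi_1$.

*Balanced sets.* Call a set $R$ of single-processor jobs *balanced* if it puts the same work $\ell(R)$ on both processors. Let such a set contain $r$ frames.

The total work of its items is congruent to $rB$ modulo $U$. Both numbers lie in $[0,U)$, so they are equal, and $R$ has $3r$ items. The markers of $R$ therefore have the same total work as the $r$ markers corresponding to its frames. Any $r$ markers have total work in $[rq^2U,(r+1)q^2U)$, so $R$ has $r$ markers. Thus $|R|=5r$, and for $k=1,\dots,q-1$,
$$f_k(R):=\ell(R)+w_k(5q-|R|)\ \ge\ 5qw_k+\sum_{i=1}^r(L_i-5w_k).$$
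The summands are negative integers for $i\le k$ and positive integers for $i>k$. Consequently
$$f_k(R)\ge g_k,\qquad\text{and}\qquad f_k(R)\ge g_k+1\ \text{ if }r\ne k.\tag{12}$$

*Negative answer.* Take any non-preemptive schedule. Let $n(t)$ be the number of unfinished jobs at time $t$, and let $s(t)$ be the vector of the two speeds. By (1),
$$\Phi=\int\Big(\beta n(t)+\frac1\alpha\|s(t)\|^\alpha\Big)dt\ \ge\ \int n(t)^\beta\,\|s(t)\|\,dt .$$
Consider a period in which $n(t)\ge\nu$ and the processors do work $x$ and $y$. By the triangle inequality, it contributes at least $\nu^\beta\|(x,y)\|$.

The two-processor jobs divide the remaining time into intervals. Each single-processor job lies within one of them, since there is no preemption. We call the set of jobs in such an interval a *block*. There are three cases.

*Case 1: some main job follows a tail job.* Let $h<N$ be the number of tail jobs that follow all main jobs, and put
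$$\theta=(N+1)^\beta-(h+1)^\beta\ \ge\ \beta(N+1)^{\beta-1}\ \ge\ \tfrac12\beta N^{\beta-1}.$$
During the $i$-th tail job from the end we have $n(t)\ge i$, and $n(t)\ge i+1$ if $i>h$. So the tail jobs contribute at least $\Psi+w\theta$. While a main job runs we have $n(t)\ge h+1$. So the main jobs contribute at least $Z(h+1)^\beta\ge ZN^\beta-Z\theta$. In total,
$$\Phi\ \ge\ \Psi+ZN^\beta+(w-Z)\theta\ \ge\ \Psi+ZN^\beta+\beta(Q+1)N^{\beta-1}.$$

*Case 2: the tail jobs come last, and some block is not balanced.* The tail jobs contribute at least $\Psi$, and before them $n(t)\ge N$. By (11) and the choice of $N$,
$$\Phi\ \ge\ \Psi+N^\beta\Big(Z+\frac{c_1}{4\Lambda}\Big)\ \ge\ \Psi+ZN^\beta+\beta(Q+1)N^{\beta-1}.$$

*Case 3: the tail jobs come last, and all blocks are balanced.* Let $e$ range over the nonempty blocks and the separators, and let $z_e$ be the work of $e$ per processor. Let $\nu_e\le n_0$ be the number of main jobs after $e$, where a separator also counts itself. By concavity,
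$$\Phi\ \ge\ \Psi+\sum_ez_e(N+\nu_e)^\beta\ \ge\ \Psi+ZN^\beta+\beta(N+n_0)^{\beta-1}\sum_ez_e\nu_e .\tag{13}$$

For a separator $j$ of type $k(j)$, let $R_j$ be the set of single-processor jobs before it. These sets are balanced and nested. In the sum $\sum_ez_e\nu_e$, the pairs of separators give at least $Q_0$. The blocks before a separator $j$ give $\ell(R_j)$ on its account. The single-processor jobs after it give $w_{k(j)}(5q-|R_j|)$. Hence
$$\sum_ez_e\nu_e\ \ge\ Q_0+\sum_jf_{k(j)}(R_j).$$

Suppose that for every $k=1,\dots,q-1$ some $R_j$ had exactly $k$ frames. The items of these sets would form a chain with sizes $3k$ and weights $kB$. The successive differences, together with the remaining three items, would solve 3-PARTITION. So for some $k$ there is no such set, and (12) gives
$$\sum_ez_e\nu_e\ \ge\ Q_0+K\sum_kg_k+K=Q+2 .$$
Since $N\ge n_0(Q+1)$, we have
$$(N+n_0)^{\beta-1}\ \ge\ \frac{N}{N+n_0}\,N^{\beta-1}\ \ge\ \frac{Q+1}{Q+2}\,N^{\beta-1}.$$
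Thus (13) again yields $\Phi\ge\Psi+ZN^\beta+\beta(Q+1)N^{\beta-1}$.

In all three cases $\Phi\ge\Phi_1+\beta N^{\beta-1}$, as required. ∎

## Conclusion

Under an energy budget, total completion time is strongly NP-hard to minimize for moldable jobs with identical works and for non-preemptive jobs on two dedicated processors. Unless P = NP, none of the three non-preemptive problems approximated in [9] has an FPTAS. Under the same assumption, unit-work two-processor jobs on an arbitrary number of processors admit no PTAS, even on a class of graphs that is easy at fixed speed.

These bounds do not show that the particular constants of [9] are best possible, and Theorem 4 does not cover preemption. We have not tried to optimize the constant in Theorem 3. It would be interesting to find the exact approximation threshold for two-processor jobs, and to decide whether speed scaling makes the unit-work problem hard on trees.
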